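# How Fast Should the Batch Grow? Sharp Thresholds for Removing Distant Outliers by Loss Truncation in Affine Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

ALTBI detects outliers by training a generative model on the lowest-loss fraction $\rho$ of each mini-batch while the batch size grows geometrically. Its analysis assumes that inliers already have smaller loss than outliers. We remove this assumption for affine normalizing flows on $\mathbb R^d$, trained by natural gradient steps on fresh batches. The inliers satisfy Gaussian concentration and have bounded marginal densities. The outliers have mass $\alpha$ and lie at Mahalanobis distance at least $C\sqrt d$.

We find two sharp thresholds. First, let $d$ be large, $\alpha<\min(\rho,1-\rho)$, and the outliers bounded. With batches of size linear in $d$, truncation removes all outliers from any initialization in polylogarithmically many updates, provided that the outlier mass near each $k$-dimensional subspace stays a fixed factor below $\rho k/d$. The constant $\rho$ is optimal. In particular, a geometric schedule can be trapped forever by one cluster of mass just above $\rho/d$.

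Second, when the model is refitted on each batch, a logarithmic schedule almost surely removes distant outliers of any shape whenever
$$\frac{\alpha}{1-\alpha}<(1-\rho)\rho^{\rho/(1-\rho)}.$$
This may take time exponential in $d$, but it succeeds even when the global minimizer of the truncated risk fails. Above this threshold and in high dimension, one cluster defeats every schedule whose batches exceed a constant times $d$.

## 1. Introduction

**Outlier detection and loss truncation:** In unsupervised outlier detection, a model is trained on data that contain unlabeled outliers. Generative models often fit the inliers first, which is called the inlier-memorization (IM) effect (Kim et al., 2024). Cho et al. (2024) proposed ALTBI to strengthen this effect. It discards the high-loss samples of each mini-batch and multiplies the batch size by a constant after every update.

The aim is to drive the fraction of outliers in the truncated loss to zero. The analysis of Cho et al. assumes an IM gap, a Polyak–Łojasiewicz inequality and an oracle threshold, and it covers a bounded number of updates. It leaves open which outliers truncation removes, whether a model that has already memorized them can recover, and how fast the batch should grow.

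**Role of the batch increment:** We answer these questions for the affine flow, the simplest likelihood model in which outliers can hide by changing the fit.

With large batches, the answer is geometric. Outliers that occupy a given share of the retained sample can inflate only about that share of the $d$ directions. If they need more directions than this, they are expelled. If they are more concentrated, they can stay forever.

Batch noise changes the answer. A batch without outliers erases them from a refitted model, while a batch with too many outliers lets them back in. Both events are exponentially rare in the batch size. If the first is the more likely one, a logarithmic schedule makes it happen infinitely often and the second only finitely often. A geometric schedule suppresses both.

Section 2 reviews related work, Section 3 defines the algorithm, and Section 4 states the results. Proofs are in Appendix A. For the model and distant outliers described above, our contributions are:

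- In high dimension, we prove fast removal of outliers from any initialization under a subspace condition with an optimal constant (Theorems 1 and 2).
- We prove that logarithmic increments remove outliers of any shape, up to a contamination level that does not depend on $d$ (Theorem 3). With exact refitting, this level tends to $1/2$ as $\rho\to0$.
- For exact refitting in high dimension, we show that this level and both ends of the range of admissible growth rates are sharp (Theorem 4).

## 2. Related works

Kim and Kim (2026) prove an IM effect over a finite training window for a one-hidden-layer autoencoder on clustered data, without truncation. Kang et al. (2026) extend ALTBI to active learning. The pairing of truncation with growing batches comes from Xu et al. (2021).

Trimmed losses have guarantees in regression and generalized linear models (Shen and Sanghavi, 2019; Awasthi et al., 2022). Haddock et al. (2026) analyze quantile-filtered SGD. For corrupted linear systems, quantile Kaczmarz methods have been studied with logarithmic subsamples (Cai et al., 2025; arXiv:2612.37943) and with geometric batches (Shvaiko and Rebrova, 2026). The need for at least logarithmic batches in our results has the same origin as in the work on logarithmic subsamples. The benefit of an *upper* bound on growth appears to be new.

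Truncating and refitting a Gaussian is the multivariate trimming of Devlin et al. (1981) and the concentration step of FAST-MCD (Rousseeuw and Van Driessen, 1999). Tight clusters are known to fool its objective (Rocke and Woodruff, 1996). Breakdown near $1/d$ and conditions on the mass of subspaces are familiar from M-estimators of scatter (Maronna, 1976; Kent and Tyler, 1991) and subspace recovery (Hardt and Moitra, 2013). Dunagan and Vempala (2004) and Gao et al. (2025) analyze procedures that delete high-leverage points permanently, and our determinant potential is in their spirit. Other estimators handle constant contamination in polynomial time by using higher moments and more samples (Diakonikolas et al., 2019). Our subject is what loss truncation itself does.

Waiting for a clean subsample is the idea of RANSAC (Fischler and Bolles, 1981). Comparing exponential exit rates is standard in simulated annealing (Hajek, 1988) and equilibrium selection (Kandori et al., 1993).

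## 3. Detailed description of the algorithm

### 3.1 Preliminaries

**Notations and definitions.** The data distribution is $P=(1-\alpha)P_i+\alpha P_o$, with inliers $P_i$ and outliers $P_o$. The algorithm is affine equivariant, so we use coordinates in which $P_i$ has mean zero and covariance $I$. Thus $|x|$ is the Mahalanobis distance from the inlier mean. Put $D=d+1$ and $z=z(x)=(1,x)\in\mathbb R^D$.

An affine flow with Gaussian base is a Gaussian $N(\mu,\Sigma)$. We represent it by its moment matrix $M=E[zz^\top]$. Twice its negative log-likelihood is, up to a term independent of $x$,
$$s_M(x)=z^\top M^{-1}z=1+(x-\mu)^\top\Sigma^{-1}(x-\mu).$$
For singular $M$, set $s_M(x)=\sup_u (u\cdot z)^2/(u^\top Mu)$, with $0/0=0$. The loss decreases in $M$ in the positive semidefinite order. If $M\succeq w\,z(x)z(x)^\top$, then $s_M(x)\le1/w$.

We say that $M$ **separates** if every outlier has larger loss than every point with $|x|\le2\sqrt d$.

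### 3.2 Loss truncation with a general batch schedule

> **Algorithm 1.** Input: $\rho\in(0,1)$, a learning rate $\eta\in(0,1]$, batch sizes $n_t$, and an initial model $M_0$. For $t=1,2,\dots$:
>
> 1. Draw $n_t$ fresh samples from $P$.
> 2. Keep the $\rho n_t$ samples with smallest loss $s_{M_{t-1}}$, breaking ties at random.
> 3. Let $\hat M_t$ be the average of $zz^\top$ over the kept samples.
> 4. Set $M_t=(1-\eta)M_{t-1}+\eta\hat M_t$.

Step 4 is a natural gradient step on the truncated loss, and $\eta=1$ is exact refitting. ALTBI's schedule is $n_t=n_0\gamma^{t-1}$. We assume that $\rho n_t$ is an integer.

## 4. Theoretical analysis

Our only assumption on the inliers is the following.

**Assumption 1 (Inliers).** There is $L\ge1$ such that:

1. Every 1-Lipschitz $f$ satisfies $P_i(|f-Ef|>u)\le2e^{-u^2/L^2}$ for all $u>0$.
2. For every unit vector $v$, the variable $v\cdot x$ has density at most $L$ under $P_i$.

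Gaussians and uniform distributions on ellipsoids or parallelepipeds satisfy this with an absolute constant $L$. Under Assumption 1, a separating model has AUC at least $1-2e^{-d/L^2}$. The same holds for any average of the losses of separating models, such as ALTBI's ensemble score.

Assumption 1 is in force throughout, and $\beta\in(0,1/2)$ denotes a failure probability.

### 4.1 Fast increments remove diffuse outliers

**Assumption 2 (Diffuse outliers, with parameters $\delta$ and $C_0$).** For every linear subspace $H\subseteq\mathbb R^d$,
$$\alpha P_o\big(\operatorname{dist}(x,H)\le C_0\sqrt d\big)\le(1-\delta)\,\rho\,\frac{\dim H}{D}.$$

The case $H=\{0\}$ says that the outliers are distant. If $\alpha\le(1-\delta)\rho/D$, nothing more is required. Constant contamination is also allowed. For example, the uniform distribution on a sufficiently large sphere qualifies when $\alpha\le(1-2\delta)\rho$ and $d$ is large.

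**Theorem 1.** Let $\delta\in(0,1)$ and $g>0$, and suppose $\alpha\le\min(\rho,1-\rho)-g$. There are $C_0,C,d_0$, depending only on $L,\delta,g$, with the following property. Suppose that $d\ge d_0$, that Assumption 2 holds, and that
$$n_t\ge C\big(d+\log(t/\beta)\big).$$
Let $R\ge3$ bound $|z|$ on the outliers, and let $M_0$ be any model with $\|M_0\|\le R^2$. Then, with probability at least $1-\beta$, the model $M_t$ separates and update $t+1$ keeps no outlier, for all
$$t\ge C\eta^{-1}\log R\,\log(d\log R/\beta).$$

No initial IM effect is needed: $M_0$ may have been fitted to the outliers alone. For constant $\eta$ and the smallest allowed batches, separation takes only $\tilde O(d)$ samples. The next result shows that $1-\delta$ in Assumption 2 cannot be replaced by $1+\delta$.

**Theorem 2.** Let $\delta,g,\alpha$ be as in Theorem 1. There are $C,d_0$, depending only on $L,\delta,g$, with the following property. Suppose that $d\ge d_0$, that $P_o$ is uniform on any $k$ points with $\alpha/k\ge(1+\delta)\rho/D$, and that $n_t\ge Cd\log(dt/\beta)$. Then there is an initial model from which, with probability at least $1-\beta$, every outlier ever drawn is kept.

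Indeed, take the points to be large multiples of $k$ coordinate vectors. A subspace of dimension $h$ is close to at most $h$ of them. When $\alpha/k=(1+\delta)\rho/D$, they therefore satisfy Assumption 2 with $1+\delta$ in place of $1-\delta$.

Together, the two theorems show that geometric schedules with large initial batches tolerate arbitrary bounded distant outliers, from every initialization, exactly up to mass $(1+o(1))\rho/d$.

### 4.2 Slow increments remove all distant outliers

Let $\mathrm{kl}$ be the binary relative entropy. For $0<\alpha<1-\rho$, define
$$\Gamma_{\rm esc}=\log\frac1{1-\alpha},\qquad \Gamma_{\rm ent}=\mathrm{kl}(1-\rho\,\|\,\alpha).$$
These are the exponential rates for a batch to contain no outlier, and for it to contain so many that some must be kept. Rearranging shows that $\Gamma_{\rm esc}<\Gamma_{\rm ent}$ exactly when $\alpha<\alpha^*(\rho)$, where
$$\frac{\alpha^*(\rho)}{1-\alpha^*(\rho)}=(1-\rho)\rho^{\rho/(1-\rho)}.$$
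For example, $\alpha^*(0.92)\approx0.03$ and $\alpha^*(1/2)=1/5$. Also, $\alpha^*(\rho)\to1/2$ as $\rho\to0$.

If $\eta=1$, put $m=1$. If $\eta<1$, assume that $|z|\le R$ on the outliers for some $R\ge3$, and let $m$ be the least integer with $(1-\eta)^mR^2\le1$.

**Theorem 3.** Let $0<\alpha<1-\rho$, and suppose that $n_t/\log t\to\nu$, where
$$\frac1{\Gamma_{\rm ent}}<\nu<\frac1{m\,\Gamma_{\rm esc}}.$$
There is $C_0$, depending only on $L,\rho,\alpha,\nu$, with the following property. In every dimension, for every $P_o$ supported on $\{|x|\ge C_0\sqrt d\}$, and from every initial model, almost surely only finitely many updates keep an outlier and $M_t$ separates for all large $t$.

With exact refitting, every $\alpha<1/2$ is thus covered by some choice of $\rho$ and $\nu$. The theorem is sharp in this case.

**Theorem 4.** Let $0<\alpha<1-\rho$.

(a) If $n_t/\log t\to\nu\in(0,1/\Gamma_{\rm ent})$, then almost surely infinitely many updates keep an outlier, for every $P_o$.

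Now let $\eta=1$, let $P_o$ be a point mass at any $x_0$, and start from the untruncated fit $M_0=E_P[zz^\top]$. Say that $M$ **reverses** if $x_0$ has smaller loss than all but a fraction $2e^{-cd}$ of the inliers. There are $c,C,d_0>0$, depending only on $L,\rho,\alpha$ and, in (b), on $\nu$, such that for $d\ge d_0$:

(b) If $\nu>1/\Gamma_{\rm esc}$ and $n_t\ge C(d+\log(1/\beta))+\nu\log t$, then with probability at least $1-\beta$, every $M_t$ reverses.

(c) If $\alpha>\alpha^*(\rho)$, then for every schedule with $n_t\ge C(d+\log(1/\beta))$ and every $t$, the model $M_t$ reverses with probability at least $1-\beta$.

Part (b) includes every geometric schedule with a sufficiently large initial batch. For $\alpha<\alpha^*(\rho)$ and distant $x_0$, slowing the growth therefore changes the eventual AUC from nearly zero to nearly one.

Unlike simulated annealing, slow growth need not lead to a global minimizer. Define the *truncated risk* of a model as its least average negative log-likelihood over submeasures of $P$ with mass $\rho$.

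**Proposition 5.** Let $P_i$ be Gaussian and $0<\alpha<\rho$. There are $c,d_0>0$, depending only on $\alpha,\rho$, with the following property. If $d\ge d_0$ and $P_o$ is a point mass at $x_0$ with $|x_0|\le e^{cd}$, then every global minimizer of the truncated risk keeps more than half of the outlier mass.

For $\alpha<\min(\rho,\alpha^*(\rho))$ and $C_0\sqrt d\le|x_0|\le e^{cd}$, the mini-batch algorithm thus removes outliers that exact minimization of the truncated risk would keep.

**Remark (Other models).** For $\eta=1$, the proof of Theorem 3 uses just one property of the learner. Except with probability $e^{-2n/\nu}$, every $\rho n$-subset of $n$ inliers must yield a loss that ranks all outliers above a fixed set of inlier mass $1-\varepsilon$. Here $\alpha+\varepsilon<1-\rho$ and $\nu\,\mathrm{kl}(1-\rho\|\alpha+\varepsilon)>1$. Any learner with this clean-data guarantee eventually keeps no outliers, however it behaves on contaminated data.

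## 5. Concluding remarks

For affine flows, the batch schedule decides which distant outliers loss truncation removes. Fast increments remove diffuse outliers quickly, but can preserve concentrated ones forever. Logarithmic increments remove concentrated outliers too, up to a dimension-free contamination level that is sharp for exact refitting.

The second guarantee can be slow. With $\eta=1$ and batches of size at least $Cd$, leaving the trap of Theorem 4 takes an expected time exponential in $d$, by (A.5) below.

We have not treated deep flows trained with Adam, reuse of a finite dataset, or outliers closer than $C_0\sqrt d$. The boundary cases of the inequalities above and the exact threshold for $\eta<1$ also remain open.

## Appendix A. Proof of theoretical results

Generate a batch by drawing $n$ labels and, independently, $n$ inliers $y_1,\dots,y_n$. Replace $y_j$ by an outlier whenever its label says so. Put $Y_j=z(y_j)$ and $\hat S=n^{-1}\sum_jY_jY_j^\top$.

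The $Y_j$ are isotropic and sub-Gaussian. By Vershynin (2012, Theorem 5.39), with probability at least $1-2e^{-u}$,
$$\|\hat S-I\|\le C_L\left(\sqrt{\frac{D+u}{n}}+\frac{D+u}{n}\right).\tag{A.1}$$

We begin with two lemmas. They hold uniformly over the choices that truncation can make.

**Lemma 1.** Fix $p\in(0,1]$ and $K>0$. There are $0<\kappa\le1\le\Lambda$ and $C$, depending only on $L,p,K$, such that for $n\ge CD$, with probability at least $1-e^{-Kn}$,
$$\hat S\preceq p\Lambda I,\qquad \kappa I\preceq\frac1{|S|}\sum_{j\in S}Y_jY_j^\top\preceq\Lambda I\quad\text{whenever }|S|\ge pn.$$

*Proof.* The upper bounds follow from (A.1) with $u=(K+2)n$.

Let $\pi(b)=\sup_{|v|=1}P(|v\cdot Y_1|\le b)$, and write $v=(v_0,v_1)$. If $|v_1|\ge\sqrt b$, the density bound makes this probability at most $2L\sqrt b$. Otherwise $|v_0|\ge\sqrt{1-b}$, and Chebyshev's inequality makes it $O(b)$. Hence $\pi(b)\to0$ as $b\to0$, uniformly in $d$.

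Take a $b$-net of the unit sphere with at most $(3/b)^D$ points. Suppose that a unit vector $v$ satisfies $|v\cdot Y_j|\le b$ for at least $pn/2$ indices, and let $v'$ be a nearest net point. Since $\hat S\preceq p\Lambda I$, at most $pn/4$ indices satisfy $|(v-v')\cdot Y_j|>2b\sqrt\Lambda$. Thus at least $pn/4$ satisfy $|v'\cdot Y_j|\le b(1+2\sqrt\Lambda)$.

The probability that such a net point exists is at most
$$(3/b)^D\,2^n\,\pi\big(b(1+2\sqrt\Lambda)\big)^{pn/4}.$$
Choose $b$ small and then $C$ large to make this at most $e^{-(K+2)n}$. Outside these events, for every unit $v$, at least half of any admissible $S$ satisfies $|v\cdot Y_j|>b$. Take $\kappa=b^2/2$. ∎

**Lemma 2.** For every $\varepsilon>0$ there are $c,C,d_0>0$, depending only on $L,\varepsilon$, such that for $d\ge d_0$ and $n\ge CD$, with probability at least $1-e^{-cn}$,
$$\frac1n\sum_j\big|Y_j^\top AY_j-\operatorname{tr}A\big|\le\varepsilon D\qquad\text{for all }0\preceq A\preceq I.$$

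*Proof.* The function $|A^{1/2}z(x)|$ is 1-Lipschitz and has second moment $\operatorname{tr}A\le D$. Its variance is at most $C_L$, so $E|Y_1^\top AY_1-\operatorname{tr}A|\le C_L\sqrt D$.

Let $F=\sup_A n^{-1}\sum_j(\operatorname{tr}A-Y_j^\top AY_j)_+$. With independent random signs $\sigma_j$, symmetrization and contraction give
$$EF\le C_L\sqrt D+4E\Big\|\frac1n\sum_j\sigma_j(Y_jY_j^\top-I)\Big\|_*\le C_L\sqrt D+C_LD\sqrt{D/n}.$$
Here the nuclear norm is at most $\sqrt D$ times the Frobenius norm, and $E|Y_1|^4\le C_LD^2$.

Each summand of $F$ lies in $[0,D]$. Bounded differences therefore gives $F\le\varepsilon D/4$ except with exponentially small probability. Since $|v|=v+2(-v)_+$, the average in the lemma is at most $D\|\hat S-I\|+2F$. Apply (A.1). ∎

### A.1 Proof of Theorem 1

Take $\kappa,\Lambda$ from Lemma 1 with $p=g/2$ and $K=1$. We will choose $\varepsilon>0$ small in terms of $L,g,\delta$, and then choose $d_0$ and the batch-size constant. Constants multiplying $\varepsilon$ or $\sqrt\varepsilon$ below do not depend on $\varepsilon$.

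**(i) Decomposing the model.** At update $t$, let $\hat a_tn_t$ outliers and $\hat p_tn_t$ inliers be kept, so that $\hat a_t+\hat p_t=\rho$. Let $\hat J_t$ be the average of $zz^\top$ over the kept inliers. Let $\hat N_t$ be the sum of $zz^\top$ over the kept outliers, divided by $n_t$.

Starting from $p_0=0$, $W_0=0$ and $N_0=\rho M_0$, define
$$p_t=(1-\eta)p_{t-1}+\eta\hat p_t,\quad W_t=(1-\eta)W_{t-1}+\eta\hat p_t\hat J_t,\quad N_t=(1-\eta)N_{t-1}+\eta\hat N_t.$$
With $J_t=W_t/p_t$ and $B_t=N_t/p_t$, we have
$$\rho M_t=p_t(J_t+B_t).$$
We track the quantities
$$\Psi_t=\log\det(I+B_t/\Lambda),\qquad k_t=\operatorname{tr}\big[B_t(\Lambda I+B_t)^{-1}\big].$$
The second is a smoothed count of the directions inflated by outliers or by the initialization.

Call batch $t$ *regular* if it has at most $(\alpha+\varepsilon)n_t$ outliers and the conclusions of Lemmas 1 and 2 hold. Suppose that all batches so far are regular. Then every $\hat p_t\ge g/2$, and $J_t$ is a convex combination of the $\hat J$'s. Hence
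$$\kappa I\preceq J_t\preceq\Lambda I,\qquad |\operatorname{tr}(AJ_t)-\operatorname{tr}A|\le2\varepsilon D/g\quad(0\preceq A\preceq I).\tag{A.2}$$
For $t\ge t_1:=\lceil1/\eta\rceil$, we also have $g/4\le p_t\le\rho$ and $\|B_t\|\le4R^2/g$. From now on, $t\ge t_1$.

**(ii) Locating the kept samples.** Put $A=(J_t+B_t)^{-1}$. The next update ranks samples by $z^\top Az$, and
$$(\Lambda I+B_t)^{-1}\preceq A\preceq I/\kappa.$$
Therefore $\operatorname{tr}(AJ_t)=D-\operatorname{tr}(AB_t)\le D-k_t$. Applying (A.2) to $\kappa A$ gives $\operatorname{tr}A\le D-k_t+C\varepsilon D$.

If the next batch is regular, Markov's inequality shows that all but $\sqrt\varepsilon\,n_{t+1}$ of its inliers satisfy
$$|z^\top Az-\operatorname{tr}A|\le\sqrt\varepsilon\,D/\kappa.\tag{A.3}$$
Since $1-\alpha-\varepsilon-\sqrt\varepsilon\ge\rho$, these inliers suffice to fill the kept set. Every kept sample thus belongs to
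$$E_t=\big\{x:\ z^\top(\Lambda I+B_t)^{-1}z\le D-k_t+\varepsilon_1D\big\},\qquad \varepsilon_1=C\sqrt\varepsilon\le1.$$

**(iii) Bounding the outlier mass.** Let $H'$ be spanned by the eigenvectors of $B_t$ with eigenvalue above $2\Lambda/\delta$, and put $h_t=\dim H'$. Each such eigenvalue contributes at least $(1+\delta/2)^{-1}$ to $k_t$, so $h_t\le(1+\delta/2)k_t$.

For $x\in E_t$, we have $\operatorname{dist}(z,H')^2\le6\Lambda D/\delta$. Drop the first coordinate and apply Assumption 2 with $C_0$ large enough. This gives
$$q_t:=\alpha P_o(E_t)\le(1-\delta)\rho h_t/D\le(1-\delta/2)\rho k_t/D.\tag{A.4}$$

If $h_t=0$, then $q_t=0$. The next regular batch almost surely contributes no kept outlier, so $B_{t+1}\preceq B_t$ and $h_{t+1}=0$. Moreover,
$$\kappa I\preceq J_t+B_t\preceq(3\Lambda/\delta)I.$$
Thus $M_t$ separates if $C_0$ is large enough. It remains to bound the time until $h_t=0$.

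**(iv) Decreasing the potential.** Let $\xi$ be the fraction of batch $t+1$ that consists of outliers in $E_t$. Given the past, $n_{t+1}\xi$ is binomial with mean $n_{t+1}q_t$.

Let $G_{t+1}$ be the event that the batch is regular and $|\xi-q_t|\le\varepsilon$. Its conditional failure probability is at most $e^{-cn_{t+1}}$. For the first $t_1$ batches, let $G_t$ mean regularity alone.

The definitions give
$$B_{t+1}-B_t=\frac{\eta}{p_{t+1}}\big(\hat N_{t+1}-\hat p_{t+1}B_t\big).$$
Write $a=\hat a_{t+1}$ and $D'=(1+\varepsilon_1)D$. On $G_{t+1}$, concavity of $\log\det$ and part (ii) yield
$$\Psi_{t+1}-\Psi_t\le\frac{\eta}{p_{t+1}}\big[a(D'-k_t)-(\rho-a)k_t\big]=\frac{\eta\,(aD'-\rho k_t)}{(1-\eta)p_t+\eta(\rho-a)}.$$
The last expression increases in $a$ because $k_t\le D'$. Since $a\le\xi\le\alpha+\varepsilon<\rho$, we may replace $a$ by $\xi$. The denominator is then within $\varepsilon$ of
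$$\bar p=(1-\eta)p_t+\eta(\rho-q_t)\in[g/4,\rho].$$
Consequently, on $G_{t+1}$,
$$\Psi_{t+1}-\Psi_t\le Z:=\frac\eta{\bar p}\big[(1+C\varepsilon)\xi D'-(1-C\varepsilon)\rho k_t\big].$$

By (A.4), for small $\varepsilon$ the conditional mean of $Z$ is at most $-\eta\delta k_t/4$. Also, $Z\ge-4\eta k_t/g$ always. Taking the batch-size constant large therefore gives
$$E\big[\Psi_{t+1}\mathbf 1_{G_{t+1}}\mid\text{past}\big]\le\Psi_t-\frac{\eta\delta k_t}{4}+\frac{4\eta k_t}{g}e^{-cn_{t+1}}\le\Psi_t-\frac{\eta\delta k_t}{8}.$$

**(v) Concluding.** For $0\le v\le V$,
$$\log(1+v)\le\big(1+\log(1+V)\big)\frac v{1+v}.$$
Hence $\Psi_t\le Ck_t\log R$, and in particular $\Psi_{t_1}\le CD\log R$. Iterating part (iv) gives
$$E\big[\Psi_T\mathbf 1_{G_1\cap\dots\cap G_T}\big]\le CD\log R\,\exp\left(-\frac{c\eta(T-t_1)}{\log R}\right).$$
If $h_T>0$, then $\Psi_T\ge\log3>1$. At the time stated in the theorem, Markov's inequality shows that this happens together with $G_1,\dots,G_T$ with probability at most $\beta/2$.

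The probability that any $G_t$ fails is at most $\sum_te^{-cn_t}\le\beta/2$. Part (iii) completes the proof. ∎

### A.2 Proof of Theorem 2

Let $z_1,\dots,z_k$ be the vectors $z(x)$ of the outlier points. Use the decomposition of A.1, but start from
$$p_0=\rho-\alpha,\qquad J_0=I,\qquad N_0=\frac\alpha k\sum_jz_jz_j^\top.$$
This specifies $M_0$. Put $a=(1-\varepsilon)\alpha/k$, with $\varepsilon$ small enough that $a\ge(1+\delta/2)\rho/D$.

By the lemmas and Chernoff's bound, with probability at least $1-\beta$ every batch is regular and contains each outlier point at least $an_t$ times. Indeed, the second condition fails at time $t$ with probability at most $De^{-cn_t/D}$.

On this event, suppose inductively that every outlier drawn so far has been kept. Then (A.2) holds, and
$$p_t\le\rho-ka,\qquad p_tB_t\succeq a\sum_jz_jz_j^\top,\qquad \operatorname{rank}B_t\le k.$$
For $A=(J_t+B_t)^{-1}$, each outlier point satisfies
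$$z_j^\top Az_j\le p_t/a\le\rho/a-k\le D-k-\delta D/3.$$

On the other hand, $\operatorname{tr}(AJ_t)=D-\operatorname{tr}(AB_t)\ge D-k$. By (A.2) and (A.3), all but $\sqrt\varepsilon\,n_{t+1}$ inliers in the next batch satisfy
$$z^\top Az\ge D-k-C\sqrt\varepsilon\,D.$$
For small $\varepsilon$, these inliers have larger loss than every outlier. The remaining samples form a fraction at most $\alpha+\varepsilon+\sqrt\varepsilon<\rho$ of the batch, so they are all kept. ∎

### A.3 Proof of Theorem 3

Choose $\varepsilon\in(0,1/4)$ with $\alpha+\varepsilon<1-\rho$ and $\nu\,\mathrm{kl}(1-\rho\|\alpha+\varepsilon)>1$. Put $r=\varepsilon^{-1/2}$, so that $P_i(|x|>r\sqrt d)\le\varepsilon$.

Let $G_t$ be the event that both of the following hold:

- At least $\rho n_t$ samples are inliers with $|x|\le r\sqrt d$.
- The conclusion of Lemma 1 holds with $p=\rho$ and $K=2/\nu$.

For large $t$,
$$P(G_t^c)\le e^{-n_t\mathrm{kl}(1-\rho\|\alpha+\varepsilon)}+e^{-2n_t/\nu}.$$
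These bounds are summable. Almost surely, $G_t$ holds for all large $t$, and we consider only those times.

Define the convex set
$$\mathcal G=\{M:\ (\kappa/2)I\preceq M\preceq(\Lambda+2)I\}.$$
For $C_0$ large enough, every $M\in\mathcal G$ ranks every outlier above every point with $|x|\le r\sqrt d$. In particular, it separates. If $M_{t-1}\in\mathcal G$, then update $t$ keeps no outlier, and Lemma 1 gives $\hat M_t\in\mathcal G$. Hence $M_t\in\mathcal G$, so the set is never left once entered.

We next show that $m$ consecutive outlier-free batches at a sufficiently late time bring the model into $\mathcal G$. For $\eta=1$, this is Lemma 1.

For $\eta<1$, every $\hat M_t$ is at most $(\Lambda+R^2)I$. The contribution of earlier updates decays geometrically, so eventually $M_t\preceq(\Lambda+R^2+1)I$. Put $w=(1-\eta)^m\le R^{-2}$. After $m$ outlier-free batches, the model lies between $(1-w)\kappa I$ and $(\Lambda+w(R^2+1))I$. It therefore belongs to $\mathcal G$.

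Finally, divide time into blocks of length $m$. The events that individual blocks are outlier-free are independent, and the $j$-th has probability $j^{-m\nu\Gamma_{\rm esc}+o(1)}$. Their sum diverges because $m\nu\Gamma_{\rm esc}<1$. By the second Borel–Cantelli lemma, infinitely many of them occur almost surely. ∎

### A.4 Proof of Theorem 4

We use the standard estimate
$$P\big(\mathrm{Bin}(n,\alpha)>qn\big)=\exp\big(-n\,\mathrm{kl}(q\|\alpha)+O(\log n)\big),\qquad \alpha<q<1.$$

**Part (a).** A batch with more than $(1-\rho)n_t$ outliers forces the update to keep one. These events are independent and have probabilities $t^{-\nu\Gamma_{\rm ent}+o(1)}$. Their sum diverges, so infinitely many occur almost surely.

**A trapping set.** Fix $\varepsilon\in(0,\Gamma_{\rm esc})$. Choose $0<a_0<\min(\alpha,1/2)$ so small that
$$\mathrm{kl}(a_0\rho\|\alpha)\ge\Gamma_{\rm esc}-\varepsilon/2,\qquad \mathrm{kl}(1-\rho+a_0\rho\|\alpha)\le\Gamma_{\rm ent}+\varepsilon/2.$$
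Take $\Lambda$ from Lemma 1 with $p=\rho$ and $K=\Gamma_{\rm esc}+1$. With $z_0=z(x_0)$, let
$$\mathcal T=\{M:\ a_0z_0z_0^\top\preceq M\preceq\Lambda I+z_0z_0^\top\}.$$
The initial model $M_0=(1-\alpha)I+\alpha z_0z_0^\top$ belongs to $\mathcal T$.

Let $\Pi$ be the projection onto $z_0^\perp$. For $M\in\mathcal T$,
$$s_M(x_0)\le1/a_0,\qquad s_M(x)\ge|\Pi z|^2/\Lambda.$$
The function $|\Pi z(x)|$ is 1-Lipschitz and has second moment $d$ under $P_i$. For large $d$, Assumption 1 therefore gives $P_i(s_M\le1/a_0)\le2e^{-cd}$. Thus every model in $\mathcal T$ reverses.

We claim that, for $d\ge d_0$ and $n=n_t\ge Cd$,
$$P(M_t\notin\mathcal T\mid M_{t-1})\le e^{-(\Gamma_{\rm esc}-\varepsilon)n}\quad\text{if }M_{t-1}\in\mathcal T,\tag{A.5}$$
$$P(M_t\in\mathcal T\mid M_{t-1})\ge e^{-(\Gamma_{\rm ent}+\varepsilon)n}\quad\text{for every }M_{t-1}.\tag{A.6}$$

The event $\hat S\preceq\rho\Lambda I$ is independent of the labels and has probability at least $1-e^{-Kn}$. On this event, $M_t\in\mathcal T$ whenever at least $a_0\rho n$ outliers are kept.

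For (A.5), the probability that more than $\rho n/2$ inliers have loss at most $1/a_0$ is bounded by
$$2^n(2e^{-cd})^{\rho n/2}\le e^{-Kn}$$
when $d$ is large. Otherwise, the update keeps either all the outliers or at least $\rho n/2$ of them. By Chernoff's bound, the batch contains fewer than $a_0\rho n$ outliers with probability at most $e^{-(\Gamma_{\rm esc}-\varepsilon/2)n}$. Adding the three failure probabilities proves (A.5) for large $C$.

For (A.6), a batch with more than $(1-\rho+a_0\rho)n$ outliers forces at least $a_0\rho n$ of them to be kept. The binomial estimate and the independence noted above prove the claim.

**Part (b).** Choose $\varepsilon$ with $\nu(\Gamma_{\rm esc}-\varepsilon)>1$. For large $C$, the bounds in (A.5) sum to at most $\beta$. With probability at least $1-\beta$, the model never leaves $\mathcal T$.

**Part (c).** Here $\Gamma_{\rm ent}<\Gamma_{\rm esc}$. Take $\varepsilon=(\Gamma_{\rm esc}-\Gamma_{\rm ent})/3$, and let $v_t$ be the right side of (A.6). For large $C$, the right side of (A.5) is at most $\beta v_t$. Hence $u_t=P(M_t\notin\mathcal T)$ satisfies
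$$u_0=0,\qquad u_t\le(1-v_t)u_{t-1}+\beta v_t.$$
Induction gives $u_t\le\beta$ for every $t$. ∎

### A.5 Proof of Proposition 5

For a fixed kept submeasure, the best Gaussian has the same mean and covariance as its normalization. Minimizing the truncated risk therefore amounts to minimizing $\log\det\Sigma$ over kept submeasures.

Keeping all outliers and thinning the inliers uniformly gives
$$\Sigma=(1-\alpha/\rho)\big(I+(\alpha/\rho)x_0x_0^\top\big),$$
and hence
$$\log\det\Sigma\le d\log(1-\alpha/\rho)+\log(1+|x_0|^2).$$

Now suppose that at most half of the outlier mass is kept. Let $\Sigma'$ be the covariance of the kept inliers. Their normalized density is at most $1/(\rho-\alpha)$ times the standard Gaussian density.

This density bound gives a lower bound on their entropy, and the Gaussian with covariance $\Sigma'$ gives an upper bound. Comparing the two yields
$$\log\det\Sigma'\ge E_{\rm kept}|x|^2-d+2\log(\rho-\alpha)\ge-C\sqrt d.$$
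The last step uses the density bound again, together with $E_{P_i}\big||x|^2-d\big|\le\sqrt{2d}$.

Since $\Sigma\succeq(1-\alpha/(2\rho))\Sigma'$, we obtain
$$\log\det\Sigma\ge d\log\big(1-\alpha/(2\rho)\big)-C\sqrt d.$$
For $|x_0|\le e^{cd}$, with $c$ small and $d$ large, this exceeds the value obtained by keeping all outliers. ∎
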